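# Optimal Weak-\* Mixing Times for Random Rotation Samplers, and a Diagnostic Based on Two Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, the weak-\* mixing time of two Markov chains on the orthogonal group, in the Wasserstein distance of the normalized Frobenius norm. The sampler of Jones, Osipov and Rokhlin is shown to mix in $\Theta(n/\log n)$ sweeps. It therefore mixes with asymptotically fewer plane rotations than the dimension of the group. The random walk generated by two fixed, uniformly chosen elements of $SO(n)$ is shown to mix in $\Theta(n^2)$ steps, an order that no pair can improve. Both proofs run a bounded number of perturbed copies of the chain and apply a central limit theorem in very high dimension to their relative positions. As an application, a test of uniformity based on two observations is proved to be a valid convergence diagnostic for every random walk on $SO(n)$, at a horizon polynomial in $n$.

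## 1. Introduction

Jones, Osipov and Rokhlin (2011) introduced a fast substitute for a uniformly random $n\times n$ orthogonal matrix, for use in randomized data analysis. Sepehri (2019) studied its weak-\* mixing time with new goodness-of-fit tests. That work raises two questions. When does the sampler actually mix? And can a test of uniformity certify the mixing of a random walk from a sample of reasonable size, although nonparametric testing needs a sample exponential in the dimension (Arias-Castro, Pelletier and Saligrama, 2018)?

On the first question, Sepehri (2026) proved that the number of sweeps lies between order $n/\log n$ and order $n$, which refutes the logarithmic rate suggested originally. His upper bound adapts the coupling that Oliveira (2009) built for Kac's walk; see Liu (2026) and Jiang (2026) for recent results on that walk. The coupling cancels a displacement by adjusting angles, so it uses at least as many angles as the dimension of the group, up to a constant.

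The second question leads to walks with random generators. For a fixed group there are the results of Bourgain and Gamburd (2012) and Varjú (2013), whose constants depend on the group. As $n$ grows, random generators have a spectral gap in tensor powers of bounded order (Bordenave and Collins, 2024). For unitary groups the gap extends to representations of dimension $\exp(n^\alpha)$ with $\alpha$ small (Magee and de la Salle, 2024). These representations are too small to control mixing. For finite groups of large rank, polynomial diameter bounds for random generators are due to Helfgott, Seress and Zuk (2015) and Eberhard and Jezernik (2022), among others.

This paper answers both questions. Sections 2 and 3 develop the method. Section 4 treats the sampler, section 5 treats random generators, and section 6 constructs the test.

### 1.1. The distance to uniformity

For $n\times n$ matrices put $\langle x,y\rangle=\operatorname{tr}(x^Ty)/n$ and $|x|^2=\langle x,x\rangle$. Let $\mathfrak g$ be the space of skew-symmetric matrices, $d=n(n-1)/2$ its dimension, and $h$ the uniform distribution on $SO(n)$. For a law $\nu$ on $O(n)$ define
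$$W(\nu)=\inf\{\mathbb E|x-y| : x\sim\nu,\ y\sim h\}.$$
The same notation is used for a random matrix with law $\nu$.

Changing the sign of a column moves an orthogonal matrix by $2/\sqrt n$. Hence replacing $h$ by the uniform law on $O(n)$, or on its other component, changes $W$ by at most $2/\sqrt n$. Multiplication by an independent orthogonal matrix increases $W$ by at most $2/\sqrt n$, and does not increase it if that matrix lies in $SO(n)$.

Throughout, $n$ is large, and $c,C$ are positive constants, absolute unless stated otherwise. The following facts are standard.

- **(F1)** If $f$ is 1-Lipschitz and $\int f\,dh=0$, then $\int e^{\lambda f}dh\le e^{C\lambda^2/n^2}$ (Meckes, 2019, Chapter 5). Equivalently, $\mathrm{KL}(\nu\|h)\ge cn^2W(\nu)^2$ (Bobkov and Götze, 1999).
- **(F2)** For $\delta\le1$, each of $O(n)$ and $SO(n)$ has a $\delta$-net of at most $(3/\delta)^{n^2}$ points.
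- **(F3)** In the metric induced by $|\cdot|$, the group $SO(n)$ has diameter at most $\pi$ and Ricci curvature $n(n-2)/4$. Hence the law of the diffusion $e^{t\Delta}$ has $W\le\pi e^{-tn(n-2)/4}$ (von Renesse and Sturm, 2005).

For orthogonal $x,y$ one has $|x-y|\ge\sqrt2(1-|\langle x,y\rangle|)$. By (F1), a law $\nu$ supported on at most $M\ge2$ points therefore satisfies
$$W(\nu)\ge\sqrt2\,\big(1-C\sqrt{\log M}/n\big).\tag{1}$$

### 1.2. The Jones–Osipov–Rokhlin sampler

Write $x\wedge y=xy^T-yx^T$ and
$$Q(\theta)=e^{\theta_{n-1}e_{n-1}\wedge e_n}\cdots e^{\theta_1e_1\wedge e_2}.$$
A *sweep* is a matrix $Q(\theta)P$, where the angles and the permutation matrix $P$ are independent and uniform. The output $\Theta$ is a product of $M_1$ sweeps, a fixed orthogonal matrix of Fourier type, and $M_2$ further sweeps. All sweeps are independent.

**Theorem 1.1.** *For every $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$ such that, for all large $n$,*
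$$W(\Theta)\le\varepsilon\quad\text{if } M_1+M_2\ge \frac{C_\varepsilon n}{\log n},\qquad W(\Theta)>\varepsilon\quad\text{if } M_1+M_2\le \frac{c_\varepsilon n}{\log n}.$$

The second assertion follows from Sepehri (2026, Theorem 2.3), which gives $W(\Theta)\to\sqrt2$ whenever $M_1+M_2=o(n/\log n)$. The first is proved here.

### 1.3. Two random rotations

For $a,b\in SO(n)$ let $\mu_{a,b}=\frac14(\delta_a+\delta_{a^{-1}}+\delta_b+\delta_{b^{-1}})$.

**Theorem 1.2.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, if $a,b$ are independent and uniform on $SO(n)$, then*
$$\mathbb P\big(W(\mu_{a,b}^{*\ell})\le\varepsilon\ \text{ for all }\ell\ge C_\varepsilon n^2\big)\to1\qquad(n\to\infty).$$

By (1), every pair has $W(\mu_{a,b}^{*\ell})>1$ for $\ell\le cn^2$, so the order is optimal.

## 2. Mixing from Perturbed Copies

Run $k+1$ copies of a chain with the same random choices and slightly different parameters. If their relative positions are uniform, then the copies are on average nearly uniform. The reason is that one common translation cannot bias $k$ independent uniform points.

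**Lemma 2.1.** *Let $k\ge2$, and let $g_0,\dots,g_k$ be random elements of $O(n)$ with $Y_i=g_0^{-1}g_i\in SO(n)$. Let $(H_1,\dots,H_k)\sim h^{\otimes k}$ be coupled with them in any way. Then*
$$\frac1k\sum_{i=1}^kW(g_i)\le\frac1k\sum_{i=1}^k\mathbb E|Y_i-H_i|+C\sqrt{\frac{\log k}{k}}+\frac2{\sqrt n}.$$

*Proof.* By Kantorovich duality there are 1-Lipschitz functions $f_i$ with $\int f_i\,dh=0$ and $\mathbb Ef_i(g_i)=W(g_i)$. Put
$$\Phi(y)=\sup_{x\in O(n)}\frac1k\sum_if_i(xy_i).$$
The left side of the claim is at most $\mathbb E\Phi(Y)\le\mathbb E\Phi(H)+k^{-1}\sum_i\mathbb E|Y_i-H_i|$. For fixed $x$, the average of the $f_i(xH_i)$ has mean at most $2/\sqrt n$. By (F1) it is sub-Gaussian with variance parameter $C/(kn^2)$. Taking the maximum over a $k^{-1/2}$-net and using (F2) bounds $\mathbb E\Phi(H)$. ∎

The relative positions will be compared with Brownian motion over short windows of time.

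**Setup 2.2.** Let $\tau\in(0,1]$. Let $\Gamma$ be a symmetric $k\times k$ matrix with $\Gamma\succeq\gamma I$ and $\Gamma_{ii}\le1$. A *window* is a random $(w_0,\dots,w_k)\in O(n)^{k+1}$ together with factorizations
$$U_i:=w_0^{-1}w_i=V_{L,i}\cdots V_{1,i}\qquad(1\le i\le k).$$
The $V_{s,i}\in SO(n)$ are adapted to a filtration $(\mathcal F_s)$. There must also be martingale differences $X_s\in\mathfrak g^k$ such that, for an absolute constant $C_0$:

- **(a)** $D_{s,i}=\mathbb E[V_{s,i}\mid\mathcal F_{s-1}]-I$ satisfies $\|D_{s,i}\|_{op}\le C_0\tau/L$ and $\big|\sum_s\mathbb ED_{s,i}+\frac12\tau\Gamma_{ii}I\big|\le C_0\tau^{3/2}$;
- **(b)** $\mathbb E|V_{s,i}-I-X_{s,i}|^2\le C_0(\tau/L)^2$;
- **(c)** the quadratic Wasserstein distance $W_2$ in $\mathfrak g^k$ between $\sum_sX_s$ and $\mathcal N(0,\tau\Gamma\otimes I/d)$ is at most $\tau$.

**Proposition 2.3.** *For every $\varepsilon>0$ there is $k$ with the following property. For every $\gamma>0$ there are $\tau$ and $J$, independent of $n$ and $L$, such that for large $n$ every window satisfies*
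$$\min_{1\le i\le k}W\big(\operatorname{law}(w_i)^{*J}\big)\le\varepsilon.$$

*Proof.* Write $\|\cdot\|_2$ for the root mean square of $|\cdot|$.

*Step 1: linearization.* Fix $i$, omit it from the notation, and put $U^s=V_s\cdots V_1$. By (a),
$$\|U^s-I\|_2^2=2-2\mathbb E\langle U^s,I\rangle\le C\tau.$$
The matrix $U-I-\sum_sX_s$ is the sum over $s$ of
$$(V_s-I)(U^{s-1}-I)+(V_s-I-X_s).$$
This term has conditional mean $D_sU^{s-1}$, of norm at most $C\tau/L$. Its second moment is at most $C\tau^2/L$, by (b) and the identity
$$\mathbb E[(V_s-I)^T(V_s-I)\mid\mathcal F_{s-1}]=-D_s-D_s^T.$$
Also, $\mathbb EU-I=\sum_s\mathbb ED_s+\sum_s\mathbb ED_s(U^{s-1}-I)$. Orthogonality of martingale differences and (a) give
$$\Big\|U_i-I-\sum_sX_{s,i}\Big\|_2\le C\tau,\qquad\big|\mathbb EU_i-(1-\tfrac12\tau\Gamma_{ii})I\big|\le C\tau^{3/2}.\tag{2}$$

*Step 2: Brownian motion.* Let $G(t)$ be Brownian motion in $\mathfrak g^k$ with covariance $t\Gamma\otimes I/d$. An orthonormal basis $(E_\alpha)$ of $\mathfrak g$ satisfies $\sum_\alpha E_\alpha^2=-dI$. Hence the Itô equations
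$$dU_i'=dG_i\,U_i'-\tfrac12\Gamma_{ii}U_i'\,dt,\qquad U_i'(0)=I,$$
define a diffusion on $SO(n)^k$ with independent increments. Its law is invariant under simultaneous conjugation by $O(n)$. Its generator is
$$\mathcal L_\Gamma=\frac1{2d}\sum_{i,j,\alpha}\Gamma_{ij}E_\alpha^{(i)}E_\alpha^{(j)}=\frac{\gamma}{2d}\sum_i\Delta_i+\mathcal L_{\Gamma-\gamma I},$$
where $E_\alpha^{(i)}$ is the invariant vector field on the $i$th factor. The Laplacians commute with these fields. The law of $U'(t)$ is therefore the convolution of a product of heat kernels with another probability measure. By (F3), $U'(t)$ can be coupled with $H\sim h^{\otimes k}$ so that
$$\mathbb E|U_i'(t)-H_i|\le\pi e^{-\gamma t/8}\quad\text{for all } i.\tag{3}$$

Write $U'=U'(\tau)$. Then $\mathbb EU_i'=e^{-\tau\Gamma_{ii}/2}I$ and $\|U_i'-I\|_2^2\le\tau$. The Itô isometry gives $\|U_i'-I-G_i(\tau)\|_2\le C\tau$. By (c) and (2), the window and $U'$ can be coupled so that
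$$\|U_i-U_i'\|_2\le C\tau,\qquad|\mathbb EU_i-\mathbb EU_i'|\le C\tau^{3/2}.$$
Since $U_i'^TU_i-I=(U_i-U_i')+(U_i'-I)^T(U_i-U_i')$, every fixed $M\in O(n)$ satisfies
$$|\mathbb E\langle U_i'^TU_i-I,M\rangle|\le C\tau^{3/2}.\tag{4}$$

*Step 3: concatenation.* Take $J$ independent copies of this coupling. Let $g_i$ be the running product of the $w_i$, with new factors on the left, and let $Y_i=g_0^{-1}g_i$. A new window multiplies $Y_i$ on the left by $g_0^{-1}U_ig_0$, where $g_0$ is determined by the earlier windows. Define $Y_i'$ by the same recursion with $U_i'$ in place of $U_i$. By conjugation invariance, the final $Y'$ has the law of $U'(J\tau)$.

By (4), each window changes $\mathbb E\langle Y_i,Y_i'\rangle$ by at most $C\tau^{3/2}$. Thus $\|Y_i-Y_i'\|_2^2\le CJ\tau^{3/2}$ at the end. Lemma 2.1 and (3) yield
$$\frac1k\sum_iW(g_i)\le C(J\tau^{3/2})^{1/2}+\pi e^{-\gamma J\tau/8}+C\sqrt{\frac{\log k}k}+\frac2{\sqrt n}.$$
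Choose $k$ large, then $J\tau$ large, and finally $J$ large with $J\tau$ fixed. ∎

## 3. A Central Limit Theorem Based on Mutual Information

Condition (c) is the main difficulty. The Wasserstein central limit theorem of Eldan, Mikulincer and Zhai (2020), for example, treats independent bounded summands and needs more of them than dimensions. Here the summands are dependent, and for the sampler they are far fewer than the dimension. The approach below adds Gaussian noise to the sum and counts the information that each summand leaves in it. The counting is borrowed from successive decoding in information theory; compare Joseph and Barron (2014) and No and Weissman (2016).

Let $Z=Z_1+\dots+Z_T\in\mathbb R^p$, where $Z_t$ is a bounded function of random variables $\omega_1,\dots,\omega_t$. Let $N$ be an independent standard Gaussian vector, and let $\sigma\in(0,1]$. Put
$$R_t=Z_t+\dots+Z_T+\sigma N,$$
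and let $\mathcal I_t$ be the mutual information between $Z_t$ and $R_t$ given $\omega_1,\dots,\omega_{t-1}$.

**Lemma 3.1.** *If $\mathbb E|Z|^2\le p$ and*
$$\sum_t\mathcal I_t\ge\frac p2\log(1+\sigma^{-2})-\sigma^2p,\tag{5}$$
*then $W_2(Z,N)\le4\sigma\sqrt p$.*

*Proof.* The mutual information between $Z$ and $Z+\sigma N$ equals that between $(\omega_t)$ and $Z+\sigma N$. By the chain rule it is at least $\sum_t\mathcal I_t$. It also equals the differential entropy of $Z+\sigma N$ minus $\frac p2\log(2\pi e\sigma^2)$. Hence the relative entropy of $Z+\sigma N$ with respect to $\mathcal N(0,(1+\sigma^2)I)$ is at most $\sigma^2p$.

The inequality $W_2^2\le2(1+\sigma^2)\,\mathrm{KL}$ of Talagrand (1996) bounds the distance between these laws by $2\sigma\sqrt p$. Removing the noise costs at most $\sigma\sqrt p$ on each side. ∎

Two lower bounds on $\mathcal I_t$ will be used. Given the past, let $Z_t'$ have the conditional law of $Z_t$ and be independent of everything else. Then $\mathcal I_t$ is the relative entropy of $(\omega_{<t},Z_t,R_t)$ with respect to $(\omega_{<t},Z_t',R_t)$. By data processing, every set $A$ satisfies
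$$\mathcal I_t\ge\mathbb P\big((Z_t,R_t)\in A\big)\,\log\frac1{\mathbb P((Z_t',R_t)\in A)}-\log2.\tag{6}$$

Now suppose that $Z_t$ is conditionally symmetric. Then $1+\tanh(\langle Z_t',R_t\rangle/v)$ has mean one for every $v>0$. Moreover, $\log(1+\tanh z)=z-\log\cosh z\ge z-z^2/2$. The Donsker–Varadhan inequality gives
$$\mathcal I_t\ge\frac{\mathbb E\langle Z_t,R_t\rangle}v-\frac{\mathbb E\langle Z_t,R_t\rangle^2}{2v^2}.\tag{7}$$

In both applications $p=kd$ and
$$\sigma=\sqrt\tau/(4k),\qquad\sum_sX_s=\sqrt{\tau/d}\,(\Gamma^{1/2}\otimes I)Z.\tag{8}$$
Since $\|\Gamma\|_{op}\le k$, the conclusion of Lemma 3.1 then implies (c).

## 4. The Mixing Time of the Sampler

### 4.1. The directions of a sweep

Define unit vectors $c_1=e_1$ and $c_{t+1}=-\sin\theta_t\,c_t+\cos\theta_t\,e_{t+1}$. When $Q$ is applied to a vector $z$, its $t$th rotation acts on the pair $(c_t\cdot z,\ z_{t+1})$. Differentiation gives
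$$Q^T\partial_{\theta_t}Q=c_t\wedge e_{t+1}.$$
These matrices are orthogonal to one another, because $c_t$ is supported on the first $t$ coordinates. The recursion for $c_t$ also gives
$$\mathbb E_\theta(c_t\cdot z)^2=\sum_{j\le t}\alpha_{tj}z_j^2,\qquad\alpha_{tj}\ge0,\quad\sum_j\alpha_{tj}=1,\tag{9}$$
with deterministic weights.

For independent sweeps put $g_s=Q_sP_s\cdots Q_1P_1$, and define the unit vectors
$$B_{s,t}=\sqrt{n/2}\ (P_sg_{s-1})^{-1}(c_{s,t}\wedge e_{t+1})(P_sg_{s-1})\in\mathfrak g.$$
The orthogonality above and the mean in the next lemma are due to Sepehri (2026, Lemmas 3.1–3.3).

**Lemma 4.1.** *Let $x,y$ be orthonormal, let $B=\sqrt{n/2}\,x\wedge y$, and put $q_s=\sum_t\langle B_{s,t},B\rangle^2$. Given the earlier sweeps, $q_s$ has mean $2/n$. For $m\le n$,*
$$\operatorname{Var}(q_1+\dots+q_m)\le Cn^{-1/4}.$$

*Proof.* Put $x'=P_sg_{s-1}x$ and $y'=P_sg_{s-1}y$. Then
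$$\langle B_{s,t},B\rangle=c_{s,t}^T(x'\wedge y')e_{t+1}=(c_{s,t}\cdot x')y'_{t+1}-(c_{s,t}\cdot y')x'_{t+1}.\tag{10}$$
Averaged over $P_s$, each off-diagonal entry of $x'\wedge y'$ has mean square $2/(n(n-1))$. So (9) gives the mean.

A uniform rotation of $(u,v)$ changes $u^4+v^4$ on average by $-\frac14(u^4+v^4)+\frac32u^2v^2$. Sum this over a sweep applied to a unit vector $z$. Every coordinate of $Pz$ enters some rotation unchanged. By (9), each cross term $u^2v^2$ has mean at most $1/(n(n-1))$. Hence
$$\mathbb E\|QPz\|_{\ell^4}^4\le\tfrac34\|z\|_{\ell^4}^4+\tfrac3{2n},$$
and consequently
$$\mathbb E\|g_sz\|_\infty^2\le\big((3/4)^s+6/n\big)^{1/2}.\tag{11}$$

Since $\|c_{t+1}\|_{\ell^1}\le|\sin\theta_t|\,\|c_t\|_{\ell^1}+1$, the 24th moments of $\|c_t\|_{\ell^1}$ are uniformly bounded. Thus $\max_t\|c_{s,t}\|_{\ell^1}\le n^{1/8}$ outside an event of probability $Cn^{-2}$. In that case (10) gives
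$$q_s\le2n^{1/4}\big(\|g_{s-1}x\|_\infty^2+\|g_{s-1}y\|_\infty^2\big).$$
The right side is determined by the earlier sweeps, and $q_s\le1$ always. Using the conditional mean and (11),
$$\mathbb Eq_s^2\le Cn^{-3/4}\big((3/4)^{s-1}+6/n\big)^{1/2}+Cn^{-2}.$$
The $q_s-2/n$ are martingale differences, so summing over $s$ proves the lemma. ∎

### 4.2. Proof of Theorem 1.1

Take $k,\tau,J$ from Proposition 2.3 with accuracy $\varepsilon/2$ and $\gamma=1$. Let $\Gamma=I$ and let $\sigma$ be as in (8). Define $L$ and $\eta$ by
$$L=\Big\lceil\frac{2kn}{\sigma^2\log n}\Big\rceil,\qquad\frac{2(n-1)}n\,\eta^2=\frac\tau L.$$
Let $\zeta_{s,t}\in\{\pm1\}^k$ be independent uniform sign vectors. Let $w_0=g_L$, and obtain $w_i$ by adding $\eta\zeta_{s,t,i}$ to every angle $\theta_{s,t}$. Each $w_i$ has the law of a product of $L$ sweeps.

It suffices to show that this is a window. Proposition 2.3 then gives $W\le\varepsilon/2$ after $JL$ sweeps. If $M_1+M_2\ge2JL$, one side of the Fourier factor contains that many sweeps, and so $W(\Theta)\le\varepsilon$.

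*Conditions (a) and (b).* Let $\mathcal F_s$ contain the first $s$ sweeps and their signs. Take
$$V_{s,i}=(P_sg_{s-1})^{-1}\,Q(\theta_s)^TQ(\theta_s+\eta\zeta_{s,\cdot,i})\,(P_sg_{s-1}),\qquad X_{s,i}=\eta\sqrt{2/n}\sum_t\zeta_{s,t,i}B_{s,t}.$$
Then $X_{s,i}$ is the linear term of $V_{s,i}$ in $\eta$, and $|X_{s,i}|^2=\tau/L$.

The rows of $Q$ are $\cos\theta_t\,c_t+\sin\theta_t\,e_{t+1}$ for $t<n$, and $c_n$. Each nonzero entry is, up to sign, a product of $r$ sines and cosines of distinct angles. A row has at most two entries for each $r$. The second derivative of such an entry along a sign vector is a sum of $r^2$ such products, each of mean square $2^{-r}$. Shifted angles are still uniform, so Taylor's formula gives
$$\mathbb E|V_{s,i}-I-X_{s,i}|^2\le\eta^4\sum_{r\ge1}r^42^{-r}.$$
This is (b).

The mean of $Q(\theta)^TQ(\theta+\eta\zeta)$ is diagonal. To see this, average the rotations from the innermost pair outward; each average maps diagonal matrices to diagonal matrices. Averaging over $P_s$ then shows that $D_{s,i}$ is a deterministic multiple of $I$. Taking its trace,
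$$D_{s,i}=-\tfrac12\mathbb E|V_{s,i}-I|^2\,I=\Big(-\frac\tau{2L}+O\big((\tau/L)^{3/2}\big)\Big)I.$$
This gives (a).

*Condition (c).* Put $\beta^2=n/(2L)$ and $Z_{s,t}=\beta\,\zeta_{s,t}\otimes B_{s,t}$, ordered lexicographically. Their sum $Z$ satisfies (8) and $\mathbb E|Z|^2=p$. Each summand has length $\lambda=\beta\sqrt k$, where
$$\lambda\to\infty,\qquad\frac{\lambda^2}{2\sigma^2}\le\frac{\log n}8.\tag{12}$$
Reveal the permutations one entry at a time. That is, let $\omega_{s,t}=(P_s^Te_{t+1},\theta_{s,t},\zeta_{s,t})$, and include $P_s^Te_1$ in $\omega_{s,1}$.

Fix $s$ and $2\le t\le n-\sqrt n$, and put $v_s=\sigma^2+(L-s)/L$. Apply (6) to
$$A=\{(z,R):\ \langle z,R\rangle/\lambda\ge\lambda-\sqrt\lambda\}.$$
The other directions of sweep $s$ are orthogonal to $B_{s,t}$. Lemma 4.1, applied conditionally on the first $s$ sweeps, shows that $\langle Z_{s,t},R_{s,t}\rangle/\lambda$ has mean $\lambda$ and variance $v_s\le2$. Hence
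$$\mathbb P\big((Z_{s,t},R_{s,t})\in A\big)\ge1-2/\lambda.\tag{13}$$

The conditionally independent copy can be realized as $Z'=\beta\,\zeta'\otimes B'$. Here $\zeta'$ is a new sign vector, and $B'$ is defined like $B_{s,t}$ with $e_r$ in place of $e_{t+1}$, for an independent uniform $r\in\{t+1,\dots,n\}$. Indeed, even given the whole path, $P_s^Te_r$ is uniform among the coordinate vectors not revealed before $(s,t)$.

Condition on $r$, on $\zeta'$, and on all permutations and angles. Then $\langle Z',R_{s,t}\rangle/\lambda$ is a Gaussian variable plus a weighted sum of independent signs. It is sub-Gaussian with variance parameter $\sigma^2+\beta^2S$, where
$$S=\sum_{(s',t')\ge(s,t)}\langle B_{s',t'},B'\rangle^2.$$
Sweep $s$ contributes only the term $(c_{s,t}\cdot c_{s,r-1})^2$. Given $r$, this has mean $2^{-(r-1-t)}$, so its unconditional mean is at most $2/\sqrt n$. Lemma 4.1 applies to the later sweeps. By the Markov and Chebyshev inequalities,
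$$\mathbb P\big(S>2(L-s)/n+2n^{-1/16}\big)\le Cn^{-1/8}.$$
Outside this event the variance parameter is at most $v_s+o(1)$. Therefore
$$\mathbb P\big((Z',R_{s,t})\in A\big)\le Cn^{-1/8}+\exp\Big(-(1-o(1))\frac{\lambda^2}{2v_s}\Big).$$
By (12), $n^{-1/8}\le\exp(-\lambda^2/(2v_s))$. Together with (6) and (13), this gives
$$\mathcal I_{s,t}\ge(1-o(1))\frac{\lambda^2}{2v_s},$$
uniformly in $s$ and $t$. The remaining $\mathcal I_{s,t}$ are nonnegative. Since $\lambda^2=kn/(2L)$,
$$\sum_{s,t}\mathcal I_{s,t}\ge(1-o(1))\,\frac p2\cdot\frac1L\sum_{s=1}^L\frac1{v_s}\ge(1-o(1))\,\frac p2\log(1+\sigma^{-2}).$$
Thus (5) holds for large $n$, and (c) follows. ∎

**Remark 4.2.** Each rotation contributes order $\log n$ to the information, through the choice of the next coordinate. This is the source of the logarithm in Theorem 1.1. At the time of mixing the law of $\Theta$ is still singular, since it remains so for fewer than $n/2$ sweeps (Sepehri, 2026, Theorem 2.5).

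## 5. Random Generators

Call $(a,b)$ *regular* if $\int x^{\otimes4}d\mu_{a,b}(x)$ has norm at most $0.9$ on the orthogonal complement of the invariant tensors in $(\mathbb R^n)^{\otimes4}$. For independent uniform elements of $O(n)$ this norm tends to $\sqrt3/2$ (Bordenave and Collins, 2024, Theorem 2, in its orthogonal version). Conditioning on both determinants, an event of probability $1/4$, shows that a uniform pair in $SO(n)$ is regular with probability tending to one. The same norm bound holds on $\mathfrak g\otimes\mathfrak g$ and on $(\mathbb R^n)^{\otimes2}$, since both embed in $(\mathbb R^n)^{\otimes4}$.

The copies will now be obtained by moving the eigenvalues of $a$.

### 5.1. A deterministic statement

Fix $\varepsilon$ and take $k$ from Proposition 2.3. Put $\kappa=1/400$ and $\gamma=(\kappa/2)^{2k}k^{-k}$, and take the corresponding $\tau$ and $J$. Let $\sigma$ be as in (8). Set
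$$L=\lceil C_1n^2\rceil,\qquad\eta^2=2\tau/L,$$
where $C_1$ is sufficiently large in terms of $k$ and $\sigma$.

**Proposition 5.1.** *Let $(a,b)$ be regular. Let $\xi_1,\dots,\xi_k\in\mathfrak g$ commute with $a$, with $\|\xi_i\|_{op}\le1$ and Gram matrix $\Gamma\succeq\gamma I$. Put $a_i=ae^{\eta\xi_i}$. For large $n$, some $i$ satisfies $W(\mu_{a_i,b}^{*JL})\le\varepsilon$.*

*Proof.* Choose a uniform word of length $L$ in two letters and their inverses. Evaluate it at $(a,b)$ to get $w_0$, and at $(a_i,b)$ to get $w_i$. Let $g_t$ be the product of its first $t$ letters at $(a,b)$, with new letters on the left. Let $\epsilon_t$ be $1$ if the $t$th letter is $a$, be $-1$ if it is $a^{-1}$, and be $0$ otherwise. Since $\xi_i$ commutes with $a$, the factorization of Setup 2.2 holds with
$$V_{t,i}=e^{X_{t,i}},\qquad X_{t,i}=\eta\epsilon_t\,g_{t-1}^{-1}\xi_ig_{t-1}.$$
Condition (b) is immediate. Moreover,
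$$D_{t,i}=\tfrac14\eta^2g_{t-1}^{-1}\xi_i^2g_{t-1}+O(\eta^4)$$
in operator norm. Regularity gives $|\mathbb E\,g_t^{-1}\xi_i^2g_t+\Gamma_{ii}I|\le0.9^t$. Hence $\sum_t\mathbb ED_{t,i}=-\frac12\tau\Gamma_{ii}I+O(\eta^2)$, which proves (a) for large $n$.

For (c), let $\tilde\xi=(\Gamma^{-1/2}\otimes I)\xi$, whose $k$ components are orthonormal. Put
$$\beta^2=2d/L,\qquad Z_t=\beta\epsilon_t\,g_{t-1}^{-1}\tilde\xi g_{t-1}.$$
These are conditionally symmetric martingale differences. They satisfy (8), together with $|Z_t|^2\le k\beta^2$ and $\mathbb E|Z_t|^2=p/L$.

Let $u\in\mathfrak g^k$ be a unit vector. Schur orthogonality gives $\int\langle u,g^{-1}\tilde\xi g\rangle^2dh(g)=1/d$. By regularity, for $s>t$,
$$\mathbb E[\langle u,Z_s\rangle^2\mid\mathcal F_t]\le\frac{\beta^2}2\Big(\frac1d+k\,(0.9)^{s-t-1}\Big).$$
Apply this with $u$ parallel to $Z_t$ and sum over $s$. With $v_t=\sigma^2+(L-t)/L+6k\beta^2$, the result is
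$$\mathbb E\langle Z_t,R_t\rangle=\frac pL,\qquad\mathbb E\langle Z_t,R_t\rangle^2\le\frac{pv_t}L.$$
By (7), $\mathcal I_t\ge p/(2Lv_t)$. Therefore
$$\sum_t\mathcal I_t\ge\frac p2\log\Big(1+\frac1{\sigma^2+6k\beta^2}\Big).$$
Since $\beta^2\le1/C_1$, condition (5) holds when $C_1$ is large. This proves (c), and Proposition 2.3 applies. ∎

### 5.2. Proof of Theorem 1.2

Let $r=\lfloor n/2\rfloor$. By Weyl's integration formula, $a=x\,T(\phi)\,x^{-1}$. Here $x$ is uniform, and $T(\phi)$ is the block rotation with an independent vector of angles $\phi\in[0,2\pi)^r$. The density of $\phi$ relative to the uniform law is $\det[\psi_j(\phi_i)]^2/r!$, where the $\psi_j$ are trigonometric functions bounded by $\sqrt2$. By Hadamard's inequality, this density is at most $(2r)^r/r!\le6^r$.

Fix $x$ and $b$. Let $\mathcal S$ be the set of $\phi$ for which $(a,b)$ is regular and $W(\mu_{a,b}^{*JL})>\varepsilon$. Tile $[0,2\pi)^r$ by cubes of side between $\eta/2$ and $\eta$. The claim is that $\mathcal S$ occupies at most a fraction $12^{-r}$ of each cube.

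Consider the points of a cube within $\kappa\eta\sqrt r$ of an affine subspace of dimension at most $k$. They are covered by $(3/\kappa)^k$ balls of radius $2\kappa\eta\sqrt r$, each of volume at most $(2\kappa\eta\sqrt{2\pi e})^r$. So they occupy at most a fraction $(3/\kappa)^k(17\kappa)^r$ of the cube. This is less than $12^{-r}$ for large $n$.

If the claim fails, one can therefore choose $\phi_0,\dots,\phi_k\in\mathcal S$ in one cube, each at distance at least $\kappa\eta\sqrt r$ from the affine span of its predecessors. Let $\xi_i$ be the conjugate by $x$ of the infinitesimal block rotation with angles $(\phi_i-\phi_0)/\eta$. Then $\|\xi_i\|_{op}\le1$, and each $\xi_i$ is at distance at least $\kappa/2$ from the span of the earlier ones. Their Gram matrix has determinant at least $(\kappa/2)^{2k}$ and norm at most $k$, so it is at least $\gamma I$. Proposition 5.1, applied at $\phi_0$, shows that some $\phi_i$ is not in $\mathcal S$. This contradiction proves the claim.

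The probability that $(a,b)$ is regular and $W(\mu_{a,b}^{*JL})>\varepsilon$ is thus at most $2^{-r}$. Since $W(\mu_{a,b}^{*\ell})$ is nonincreasing in $\ell$, the theorem follows. ∎

## 6. A Test Based on Two Observations

Let $a,b$ be independent draws from an unknown step distribution $\nu$ on $SO(n)$. A convergence diagnostic should have power against every $\nu$ whose walk mixes slowly. Consider therefore
$$H_0:\nu=h\qquad\text{vs}\qquad H_1:W(\nu^{*K})>\varepsilon.$$
Fix a small $\varepsilon_1=\varepsilon_1(\varepsilon)$, and put $\ell=\lceil C_{\varepsilon_1}n^2\rceil$ with the constant of Theorem 1.2. The test accepts $H_0$ if and only if $W(\mu_{a,b}^{*\ell})\le\varepsilon_1$.

**Theorem 6.1.** *The size of this test tends to zero. For large $n$ and all $K\le2^n$, its probability of acceptance under any $\nu$ in $H_1$ is at most $C_\varepsilon' n^4/K$.*

*Proof.* The first statement is Theorem 1.2. In the rest of the proof, constants depend on $\varepsilon$ and norms are those of $L^p(h)$.

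Let $f_0$ be the density proportional to $e^{-An^2|x-I|}$. By (F2), a ball of radius $1/A$ has measure at least $(3A)^{-n^2}$. Hence the normalizing constant is at least $(3eA)^{-n^2}$. Nonnegativity of relative entropy gives $\int|x-I|f_0\,dh\le\log(3eA)/A$. Choose $A$ so that this is at most $\varepsilon/2$.

Write $T_gf(x)=f(g^{-1}x)$ and $f_{t+1}=\int T_gf_t\,d\nu(g)$. Every $\log f_t$ is $An^2$-Lipschitz. Under $H_1$, the law with density $f_t$ has $W\ge\varepsilon/2$ for $t\le K$. By Jensen's inequality and (F1), $\|f_t\|_2^2\ge e^{c_1n^2}$ for some $c_1>0$. Put
$$\varphi_t=\frac{f_t}{\|f_t\|_2},\qquad F=\Big(\frac1K\sum_{t=0}^{K-1}\varphi_t^2\Big)^{1/2}.$$
Then $\|F\|_2=1$ and $\|F\|_1^2\le Ke^{-c_1n^2}$. For $g\sim\nu$,
$$\mathbb E\|T_g\varphi_t-\varphi_{t+1}\|_2^2=2-2\frac{\|f_{t+1}\|_2}{\|f_t\|_2}\le2\log\frac{\|f_t\|_2}{\|f_{t+1}\|_2}.$$
Compare $(T_g\varphi_t)_{t<K}$ with the cyclic shift of $(\varphi_t)_{t<K}$, using the triangle inequality in $\mathbb R^K$ at each point. The logarithms telescope, and
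$$\mathbb E\|T_gF-F\|_2^2\le\frac{2\log\|f_0\|_2+2}K\le\frac{Cn^2}K.\tag{14}$$

Set $\varepsilon_1=c_1/(8A)$, and suppose that the test accepts $(a,b)$. The function $\psi(g)=\int F\,T_gF\,dh$ is at most one and has mean $\|F\|_1^2$ under $h$. Its logarithm is $An^2$-Lipschitz. Couple $u\sim\mu_{a,b}^{*\ell}$ optimally with $y\sim h$. With probability at least $1/2$, both $|u-y|\le4\varepsilon_1$ and $\psi(y)\le4Ke^{-c_1n^2}$. On that event
$$\psi(u)\le4Ke^{-c_1n^2/2}\le\tfrac12.$$
Thus $\mathbb E\psi(u)\le3/4$.

The operator $M=\int T_x\,d\mu_{a,b}(x)$ is a self-adjoint contraction, so $I-M^\ell\preceq\ell(I-M)$. It follows that
$$\frac14\le1-\mathbb E\psi(u)\le\frac\ell4\Big(\|T_aF-F\|_2^2+\|T_bF-F\|_2^2\Big).$$
By (14) and Markov's inequality, this has probability at most $C\ell n^2/K$. ∎

**Remark 6.2.** One observation does not suffice, because a draw from a point mass at a uniform location is itself uniform. A horizon of order $n^2$ is necessary for any bounded number $m$ of observations. Indeed, let $\nu$ be uniform on $M$ independent uniform points. The sample is then within $m^2/M$ of a null sample in total variation, while (1) gives $W(\nu^{*K})>1$ for $K\le cn^2/\log M$.

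## 7. Discussion

For both chains, the counting lower bound on the weak-\* mixing time is attained up to a constant. The inputs to the proofs are moment estimates of low order and the freedom to perturb the chain. This gives partial support to diagnostics based on low moments: by section 5.2, the pairs that pass a fourth-moment check and still mix slowly have exponentially small measure.

Several questions are not settled here. The constants are not sharp. The accuracy $\varepsilon$ is fixed, so the results do not determine the mixing time of the sampler in total variation or in the unnormalized Frobenius distance. The best horizon for two observations lies between $n^2$ and $n^4$. Finally, Theorem 6.1 concerns sample size only; no efficient way of computing its statistic is provided.
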